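# Sharp Completion-to-Generation Rates for Flow Matching with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching can be trained on incomplete records by drawing the missing coordinates from a completion model. Khan, Nahim and Ju bound the resulting generation error by the square root of that model's conditional Wasserstein error, and treat the model as given. We sharpen their bound and determine how accurate learned completion can be. For a Gaussian base and Lipschitz fields, completion error propagates with exponent $3/4$ under any missingness mechanism, and this exponent is optimal. We then learn the completion model from $n$ records under an unknown, possibly non-monotone and discontinuous missing-at-random (MAR) mechanism with positivity. For a $\beta$-smooth density on $[0,1]^d$ that is bounded below, with incomplete records revealing at most $s$ coordinates ($2\le s<d$), the minimax Wasserstein error is $n^{-\gamma+o(1)}$, where
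$$\gamma=\min\Big\{\frac{\beta+1}{2\beta+d},\ \frac\beta s\Big\}.$$
With unrestricted patterns, the complete-data exponent is therefore attainable exactly when $2\beta^2+\beta\ge d-1$. This contrasts with Hellinger loss, where MAR is known to leave the exponent unchanged.

## 1 Introduction

Flow matching fits a velocity field by regression along paths from noise to data (Lipman et al., 2023). Each path needs a fully specified endpoint, which an incomplete record cannot supply. Missing-Data Flow Matching (MDFM), studied by Khan et al. (2026), samples the unobserved coordinates from a completion model $q_\phi$.

Khan et al. show that completion from the true posterior reproduces the complete-data objective. For imperfect completion, their analysis culminates in the bound
$$W_2(p_1^{v},p^\star)\le C_{\rm flow}\sqrt{\mathcal A_\Theta+2\overline L_g\,\varepsilon_\phi+\varepsilon_{\rm opt}}.\tag{1}$$
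Here $p_1^v$ is the generated law and $p^\star$ is the data law. The terms $\mathcal A_\Theta$ and $\varepsilon_{\rm opt}$ are approximation and optimization errors, $\overline L_g$ is a Lipschitz constant of the endpoint loss, and $\varepsilon_\phi$ is the expected conditional $W_1$ error of $q_\phi$.

This leaves two questions. Is the square root necessary? How small can the generation error be when $q_\phi$ must be learned from incomplete records?

The square root can be improved because base noise smooths out a displaced endpoint until shortly before time one. The second question cannot be answered by making $\varepsilon_\phi$ small. Conditional errors can cancel across records, and we construct a completion model for which they do. The table compares exponents of $1/n$, with numerical values for $d=10$ and $s=9$.

| Guarantee | Exponent | $\beta=1$ | $\beta=3$ |
|---|---|---|---|
| Completion term of (1), in root mean square | at most $\frac{\beta}{4\beta+2s}$ | $1/22$ | $1/10$ |
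| $W_1$ rate implied by the optimal Hellinger rate | $\frac{\beta}{2\beta+d}$ | $1/12$ | $3/16$ |
| **This paper: minimax in $W_1$ and $W_2$** | $\min\{\frac{\beta+1}{2\beta+d},\frac\beta s\}$ | $\mathbf{1/9}$ | $\mathbf{1/4}$ |
| Complete data | $\frac{\beta+1}{2\beta+d}$ | $1/6$ | $1/4$ |

**Contributions.**

- We improve the completion exponent in (1) from $1/2$ to $3/4$, keeping the other terms, and show that $3/4$ is sharp (Theorem 4.1 and Proposition 4.2).
- We determine the minimax Wasserstein exponent under general MAR, both for completion and for arbitrary generators (Theorem 5.1).
- We deduce an optimal generation guarantee that uses neither an oracle nor a model of the mechanism (Corollary 5.2).

## 2 Related Work

**Distribution learning from incomplete data.** The closest statistical results are those of Chérief-Abdellatif and Näf (2026) and Zou et al. (2026). Under non-monotone MAR and positivity, they attain the Hellinger rate $n^{-\beta/(2\beta+d)}$, up to logarithms, for Hölder classes on $\mathbb R^d$. Zou et al. also treat imputation. Kremling et al. (2026) give a gradient-flow generator under MAR. Luedtke and Fukumizu (2025) and Guan et al. (2026) analyze doubly robust generators for one missing block with an estimated propensity. The complete-data Wasserstein rate is established by Niles-Weed and Berthet (2022), whose multiscale approach we use. Park et al. (2026) study conditional Wasserstein rates.

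**Stability of flow matching.** Benton et al. (2024) convert field error into $W_2$ error, and we use their inequality. Ruthotto and Treister (2026) prove Hölder dependence on the data for Sobolev-penalized minimizers. Our bound concerns approximate minimizers over any Lipschitz class.

**Origins of the techniques.** Our estimator linearizes the EM map (Dempster et al., 1977) through the missing-information identity (Louis, 1982). Robins et al. (1994) invert the information operator by successive approximation, and Agarwal et al. (2017) evaluate Neumann series with independent batches. The term $n^{-\beta/s}$ generalizes the matching bias of Abadie and Imbens (2006). Our lower bound combines the correlated perturbations of Robins et al. (2009) with moment matching (Lepski et al., 1999). Aronow and Lopatto (2026) obtain a similar factor $e^{-C\sqrt{\log n}}$ for variance estimation under rough design.

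## 3 Preliminaries and Problem Setup

All endpoint laws have finite second moments. Let $X_0\sim N(0,I_d)$ and $X_1\sim\mu$ be independent, and put $X_t=(1-t)X_0+tX_1$. Define
$$\mathcal L_\mu(v)=\int_0^1\mathbb E|v(X_t,t)-(X_1-X_0)|^2dt,\qquad u_\mu(x,t)=\mathbb E[X_1-X_0\mid X_t=x].$$
The excess risk is
$$\mathcal E_\mu(v)=\mathcal L_\mu(v)-\mathcal L_\mu(u_\mu)=\int_0^1\mathbb E|(v-u_\mu)(X_t,t)|^2dt.$$
For a class of fields $\Theta$, set $\mathcal A_\Theta(\mu)=\inf_{v\in\Theta}\mathcal E_\mu(v)$ and $\mathcal A_\Theta=\mathcal A_\Theta(p^\star)$. Let $p_t^v$ be the law of $Z_t$, where $\dot Z_t=v(Z_t,t)$ and $Z_0\sim N(0,I_d)$.

**Assumption 3.1 (Field class).** Every $v\in\Theta$ is Borel, is $L$-Lipschitz in $x$, and satisfies $|v(0,t)|\le L$.

We write $C_{\rm flow}$ for any deterministic upper bound on $\exp\int_0^1\operatorname{Lip}(v(\cdot,t))\,dt$ for the trained field.

**Incomplete observations.** A record is $O=(\Lambda,X_\Lambda)$, where $X\sim p^\star$ and $\Lambda\subseteq[d]$ lists the observed coordinates. Drawing the others from $q_\phi(\cdot\mid O)$ gives an endpoint with law $p_\phi$. If $q_\phi$ is learned, $p_\phi$ refers to a fresh record, conditionally on the training data. The MDFM objective is $\mathcal L_{p_\phi}$. Conditioning a Lipschitz test function on $O$ shows that
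$$W_1(p_\phi,p^\star)\le\varepsilon_\phi:=\mathbb E_O\,W_1\big(q_\phi(\cdot\mid O),\operatorname{Law}(X_{-\Lambda}\mid O)\big).$$

**Statistical model.** The following assumption is used only in Section 5. Fix $d\ge3$, an integer $2\le s\le d-1$, $\beta>0$, $B>1$ and $\kappa\in(0,1)$. Let $r=\lceil\beta\rceil-1$. The $C^\beta$ norm is the maximum of the sup norms of the derivatives of order at most $r$ and the $(\beta-r)$-Hölder seminorms of those of order $r$. Let $\mathcal P$ consist of the densities $q$ on $\Omega=[0,1]^d$ with $q\ge1/B$ and $\|q\|_{C^\beta}\le B$.

**Assumption 3.2 (Smooth density, arbitrary MAR).** The density $p^\star$ lies in $\mathcal P$, and $\Pr(\Lambda=\lambda\mid X=x)=\pi_\lambda(x_\lambda)$ for measurable functions $\pi_\lambda$. Moreover, $\pi_{[d]}\ge\kappa$, and $\pi_\lambda=0$ when $s<|\lambda|<d$.

Taking $s=d-1$ allows every pattern.

## 4 Completion-Error Analysis

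**1) Small endpoint errors are charged at power $3/2$.** Define
$$\mathcal C(\mu)=\inf\mathbb E\Big[(1+|X|)^{3/2}|\widetilde X-X|^{3/2}+|\widetilde X-X|^2\Big],$$
where the infimum is over couplings of $X\sim p^\star$ and $\widetilde X\sim\mu$.

**Theorem 4.1 (Sharp completion-to-generation stability).** Under Assumption 3.1, let $v$ be an $\varepsilon_{\rm opt}$-approximate minimizer of $\mathcal L_{p_\phi}$ over $\Theta$. For every missingness mechanism and every completion model,
$$W_2(p_1^v,p^\star)\le C_{\rm flow}\Big(\sqrt{\mathcal A_\Theta+\varepsilon_{\rm opt}}+C\sqrt{\mathcal C(p_\phi)}\Big),$$
where $C$ depends only on $d$ and $L$.

If true and completed endpoints have norm at most $R$, then $\mathcal C(p_\phi)\le2(1+R)^2\varepsilon_\phi$. This recovers (1) up to a constant. Boundedness is not required, and Hölder's inequality gives
$$\sqrt{\mathcal C(p_\phi)}\le\big(\mathbb E(1+|X|)^6\big)^{1/8}\,W_2(p_\phi,p^\star)^{3/4}+W_2(p_\phi,p^\star).\tag{2}$$
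Moving every endpoint by about $\varepsilon$ thus costs $\varepsilon^{3/4}$ instead of $\varepsilon^{1/2}$.

**2) No larger exponent is valid.**

**Proposition 4.2 (Sharpness).** Let $d=1$, $p^\star=N(0,1)$ and $L=2$, and delete each record independently with probability $1/2$. There are sequences of completion models and classes $\Theta$, with $\mathcal A_\Theta=\varepsilon_{\rm opt}=0$ and $0<W_2(p_\phi,p^\star)\to0$, such that
$$W_2(p_1^v,p^\star)\ge c\,W_2(p_\phi,p^\star)^{3/4}$$
for an absolute constant $c>0$.

Both results are proved in Appendix B.

## 5 Finite-Sample Analysis of Learned Completion

**1) The minimax rate has two regimes.** Put
$$\delta_n=n^{-\frac{\beta+1}{2\beta+d}}+\Big(\frac{\log n}{n}\Big)^{\beta/s},\qquad \underline\delta_n=n^{-\frac{\beta+1}{2\beta+d}}+n^{-\beta/s}e^{-C\sqrt{\log n}}.$$
Unlabelled suprema run over all $(p^\star,\pi)$ satisfying Assumption 3.2. Constants depend only on $(d,s,\beta,B,\kappa)$.

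**Theorem 5.1 (Minimax completion and generation under MAR).** Suppose that $n$ i.i.d. records are observed, with $n$ sufficiently large.

(a) There is an estimator $\widehat q\in\mathcal P$ such that, when $q_\phi$ is the conditional law of the missing coordinates under $\widehat q$,
$$\sup\mathbb E\big[W_2(p_\phi,p^\star)+W_2(\widehat q,p^\star)\big]\le C\delta_n.$$

(b) Every estimated law $\widehat\mu$ and every learned completion model satisfy
$$\sup\mathbb E\,W_1(\widehat\mu,p^\star)\ge c\,\underline\delta_n,\qquad \sup\mathbb E\,W_1(p_\phi,p^\star)\ge c\,\underline\delta_n.$$

(c) Every learned completion model satisfies $\sup\mathbb E\,\varepsilon_\phi\ge c\,n^{-\beta/(2\beta+s)}$.

If $2\beta^2+(d-s)\beta>s$, the bounds match up to constants and give the complete-data rate. Under the reverse strict inequality, every method is polynomially slower than with complete data.

Part (c) is a standard regression bound, included for comparison. For $s=d-1$, it shows that even a version of (1) linear in $\varepsilon_\phi$ would miss the rate in (a). The proofs are in Appendices C and D.

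**2) The estimator corrects below the usual bandwidth.** We first fit a pilot density $q$ that nearly reproduces itself when used for completion. We then estimate $p^\star/q$ by a linearized EM iteration, with a fresh batch at each step.

The iteration runs on cells of side about $(\log n/n)^{1/s}$, so there are far more cells than records. It remains stable because each incomplete record conditions on at most $s$ coordinates. Its output is a signed function with small bias and variance $O(1/n)$ in every direction. Finally, we select a smooth density $\widehat q$ such that both $\widehat q$ and its completed law agree with this output at coarse scales.

**3) The generated law attains the minimax exponent.**

**Corollary 5.2 (Generation without an oracle).** Under Assumption 3.2, take $\widehat q$ and $p_\phi$ from Theorem 5.1(a).

(i) Let $v=u_\mu$ be the unrestricted minimizer of $\mathcal L_\mu$, where $\mu=p_\phi$ or $\mu=\widehat q$. Then $p_1^v=\lim_{t\uparrow1}p_t^v$ exists in $W_2$, and $\mathbb E\,W_2(p_1^v,p^\star)\le C\delta_n$.

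(ii) Under Assumption 3.1, an $\varepsilon_{\rm opt}$-approximate minimizer $v$ of $\mathcal L_{\widehat q}$ over $\Theta$ satisfies
$$\mathbb E\,W_2(p_1^v,p^\star)\le C_{\rm flow}\sqrt{\sup_{q\in\mathcal P}\mathcal A_\Theta(q)+\varepsilon_{\rm opt}}+C\delta_n.$$

The objective $\mathcal L_{\widehat q}$ depends only on the $n$ records. In (ii), the statistical error enters linearly and is not multiplied by $C_{\rm flow}$. This is consistent with Proposition 4.2, because the approximation term now covers the training law.

**Scope.** The flow results assume a Gaussian base and exact integration. The estimator uses the values of $(s,\beta,B,\kappa)$, and we do not claim that its minimizations over $\mathcal P$ are computationally efficient. Our upper and lower bounds differ by a power of $\log n$ at the threshold and by $e^{O(\sqrt{\log n})}$ below it.

## 6 Conclusion and Future Work

Over Lipschitz classes, completion error reaches the generated law with sharp exponent $3/4$. With completion learned under arbitrary MAR, the best Wasserstein exponent is $\min\{(\beta+1)/(2\beta+d),\beta/s\}$. It remains open to identify the subpolynomial factor below the threshold, to adapt to unknown smoothness, and to reach these rates with neural completion models.

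## References

- Abadie, Imbens (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica*.
- Agarwal, Bullins, Hazan (2017). Second-order stochastic optimization for machine learning in linear time. *JMLR*.
- Ambrosio, Gigli, Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*.
- Aronow, Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
- Benton, Deligiannidis, Doucet (2024). Error bounds for flow matching methods. *TMLR*.
- Chérief-Abdellatif, Näf (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.
- Dempster, Laird, Rubin (1977). Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*.
- Guan, Balasubramanian, Kasiviswanathan (2026). Counterfactual generation via flow matching: coupling-sensitive end-to-end rates. arXiv:2610.01193.
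- Khan, Nahim, Ju (2026). Flow matching with missing data. arXiv:2607.28698.
- Kremling, Näf, Lederer (2026). Generative modeling under non-monotone MAR missingness via approximate Wasserstein gradient flows. arXiv:2604.04567.
- Lepski, Nemirovski, Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *PTRF*.
- Lipman, Chen, Ben-Hamu, Nickel, Le (2023). Flow matching for generative modeling. *ICLR*.
- Louis (1982). Finding the observed information matrix when using the EM algorithm. *JRSS B*.
- Luedtke, Fukumizu (2025). DoubleGen: debiased generative modeling of counterfactuals. arXiv:2509.16842.
- Niles-Weed, Berthet (2022). Minimax estimation of smooth densities in Wasserstein distance. *Annals of Statistics*.
- Park, Moon, Kim (2026). Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490.
- Peyre (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*.
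- Robins, Rotnitzky, Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA*.
- Robins, Tchetgen Tchetgen, Li, van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*.
- Ruthotto, Treister (2026). Explicit regularization for flow matching. arXiv:2611.19587.
- Tsybakov (2009). *Introduction to Nonparametric Estimation*.
- Zou, Hu, Kremling, Näf (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.

## A Standard Tools

**Lemma A.1 (Peyre, 2018, Theorem 1).** For probability laws $\mu,\nu$ on $\mathbb R^d$,
$$W_2(\mu,\nu)\le2\sup\Big\{\int\varphi\,d(\nu-\mu):\int|\nabla\varphi|^2d\mu\le1\Big\}.$$

**Lemma A.2 (Flow stability; Benton et al., 2024).** If $L_t=\operatorname{Lip}(v(\cdot,t))$ and $|v(0,t)|$ are bounded on $[0,t_1]$, then
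$$W_2\big(p_{t_1}^v,\operatorname{Law}(X_{t_1})\big)\le e^{\int_0^{t_1}L_t\,dt}\sqrt{\mathcal E_\mu(v)}.$$

*Proof.* We include the argument to avoid smoothness conditions on $u_\mu$. The laws of $X_t$ solve the continuity equation with the square-integrable velocity $u_\mu$. By the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1), there is an absolutely continuous process $Y_t$ with these marginals and $\dot Y_t=u_\mu(Y_t,t)$. Start $Z$ at $Y_0$. Grönwall's inequality gives
$$|Z_{t_1}-Y_{t_1}|\le e^{\int_0^{t_1}L_t\,dt}\int_0^{t_1}|(v-u_\mu)(Y_t,t)|\,dt.$$
Take $L^2$ norms. ∎

**Lemma A.3 (Assouad; Tsybakov, 2009, Theorem 2.12).** Suppose the laws $P_\omega$, $\omega\in\{\pm1\}^k$, are within total variation $1/2$ whenever their indices differ in one coordinate. Then, for some $\omega$, any given estimator of $\omega$ has expected Hamming error at least $k/4$.

## B Proofs for Section 4

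### B.1 Proof of Theorem 4.1

Fix a coupling $(X,\widetilde X)$ of $p^\star$ and $p_\phi$ with finite cost $\tau$, independent of $X_0$. Put
$$\Delta=\widetilde X-X,\qquad K=1+|X|,\qquad \varrho=\sqrt{K|\Delta|},$$
so that $\tau=\mathbb E[\varrho^3+|\Delta|^2]$. For a competitor $w\in\Theta$, define
$$H(x_0)=(v-w)\big((1-t)x_0+tX,t\big),\qquad \xi(x_0)=w\big((1-t)x_0+tX,t\big)-X+x_0.$$
Define $\widetilde H,\widetilde\xi$ by replacing $X$ with $\widetilde X$. Omitted arguments equal $X_0$, and $\|H\|^2=\int_0^1\mathbb E|H|^2dt$. Expanding squares gives
$$\begin{aligned}D&:=[\mathcal L_{p_\phi}(v)-\mathcal L_{p_\phi}(w)]-[\mathcal L_{p^\star}(v)-\mathcal L_{p^\star}(w)]\\&=\int_0^1\mathbb E\big[|\widetilde H|^2-|H|^2+2\langle\widetilde H,\widetilde\xi-\xi\rangle\big]dt+2\,\mathbb E\int_0^1G_t\,dt,\end{aligned}$$
where $G_t=\mathbb E_{X_0}\langle\widetilde H-H,\xi\rangle$. We have $|\widetilde H-H|\le2L|\Delta|$ and $|\widetilde\xi-\xi|\le(L+1)|\Delta|$. The first integral is therefore at most $C(\|H\|\sqrt\tau+\tau)$ in absolute value.

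The function $\xi$ is $(L+1)$-Lipschitz, and $|\xi(x_0)|\le(L+1)(K+|x_0|)$. Hence $|G_t|\le C\varrho^2$ for every $t$.

When $1-t>\varrho$, put $a=t\Delta/(1-t)$. Then $|a|\le1$ and $\widetilde H(x_0)=H(x_0+a)$. A Gaussian change of variables gives
$$G_t=\mathbb E_{X_0}\big\langle H(X_0),\ \xi(X_0-a)e^{a\cdot X_0-|a|^2/2}-\xi(X_0)\big\rangle.$$
Since $\|e^{a\cdot X_0-|a|^2/2}-1\|_{L^4}\le C|a|$, the second factor has $L^2$ norm at most $CK|a|$. Thus
$$|G_t|\le\frac{C\varrho^2}{1-t}\big(\mathbb E_{X_0}|H|^2\big)^{1/2}.$$
Splitting the time integral at $1-t=\varrho$ and applying Cauchy–Schwarz yields
$$\int_0^1|G_t|\,dt\le C\varrho^3+C\varrho^{3/2}\Big(\int_0^1\mathbb E_{X_0}|H|^2dt\Big)^{1/2}.$$
Consequently, $|D|\le C(\|H\|\sqrt\tau+\tau)$.

Put $x=\sqrt{\mathcal E_{p^\star}(v)}$ and $y=\sqrt{\mathcal A_\Theta+\varepsilon_{\rm opt}}$. Approximate optimality gives $x^2\le\mathcal E_{p^\star}(w)+\varepsilon_{\rm opt}+|D|$. Also, $\|H\|\le x+\sqrt{\mathcal E_{p^\star}(w)}$. Letting $\mathcal E_{p^\star}(w)\downarrow\mathcal A_\Theta$, we obtain
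$$(x-y)(x+y)\le C\sqrt\tau\,(x+y+\sqrt\tau).$$
Either $x+y\le\sqrt\tau$ or $x-y\le2C\sqrt\tau$. In both cases $x\le y+C'\sqrt\tau$. Take the infimum over couplings and apply Lemma A.2. ∎

### B.2 Proof of Proposition 4.2

For $0<\alpha\le1/32$, complete deleted records from the density $(1+2\alpha\sin(x/\alpha))p^\star(x)$. Then $p_\phi=(1+\alpha\sin(x/\alpha))p^\star$. Suppose $\mathbb E\varphi(X)=0$ and $\mathbb E\varphi'(X)^2\le1$. Integration by parts and the Gaussian Poincaré inequality give
$$\int\varphi\,d(p_\phi-p^\star)=\alpha^2\,\mathbb E\big[\cos(X/\alpha)(\varphi'(X)-X\varphi(X))\big]\le2\alpha^2.$$
By Lemma A.1, $0<W_2(p_\phi,p^\star)\le4\alpha^2$.

Let $\sigma_t^2=t^2+(1-t)^2\in[1/2,1]$. The true field is $u(x,t)=(2t-1)x/\sigma_t^2$. With $c_0=e^{-4}/4$, set
$$h(x,t)=c_0\alpha^{3/2}\mathbf 1\{t\le\tfrac12\}+c_0\alpha\cos\Big(\frac{tx}{\alpha\sigma_t^2}\Big)\mathbf 1\{\alpha\le1-t\le2\alpha\}.$$
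The class $\Theta=\{u,u+h\}$ satisfies Assumption 3.1 with $L=2$, and $\mathcal A_\Theta=0$.

Take $X_1\sim p^\star$. The residual $\xi=u(X_t,t)-(X_1-X_0)$ is $N(0,\sigma_t^{-2})$ and independent of $X_t$. Moreover, $X_1/\alpha=A-k\xi$, where $A=tX_t/(\alpha\sigma_t^2)$ and $k=(1-t)/\alpha$. Hence
$$\mathbb E[\xi\sin(X_1/\alpha)\mid X_t]=-m_t\cos A,\qquad m_t=k\sigma_t^{-2}e^{-k^2/(2\sigma_t^2)}\ge0.$$
Since $A$ is a centered Gaussian, $\mathbb E\cos A\ge0$ and $\mathbb E\cos^2A\ge1/2$. Also, $m_t\ge e^{-4}$ when $1\le k\le2$. Therefore
$$\begin{aligned}\mathcal L_{p_\phi}(u+h)-\mathcal L_{p_\phi}(u)&=\int_0^1\mathbb E\big[(1+\alpha\sin(X_1/\alpha))(h^2+2h\xi)\big]dt\\&\le(3c_0^2-c_0e^{-4})\alpha^3<0.\end{aligned}$$
So $v=u+h$ is the exact minimizer. Because $u(x,t)=\dot\sigma_tx/\sigma_t$, its flow satisfies $Z_1=Z_0+\int_0^1h(Z_t,t)\sigma_t^{-1}dt$. It follows that
$$W_2(p_1^v,p^\star)\ge\mathbb EZ_1\ge\tfrac12c_0\alpha^{3/2}-\sqrt2\,c_0\alpha^2\ge\tfrac14c_0\alpha^{3/2}.$$
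Let $\alpha\to0$. ∎

## C Proofs of the Upper Bounds in Section 5

### C.1 Notation

Write $p=p^\star$. Split the sample into $d+3$ equal blocks, discarding any remainder. We denote the block size again by $n$, which affects only constants. Put
$$b_n=(\log n/n)^{\beta/s},\qquad \eta_n=(\log n/n)^{\beta/(2\beta+d)},\qquad \zeta_n=n^{-\beta/(2\beta+s)}.$$
All minimizations below have continuous criteria and compact domains in the sup norm, and we choose measurable minimizers.

Let $\mathcal I=\{\lambda:|\lambda|\le s\}$, and write $f_\lambda=\int f\,dx_{-\lambda}$ for the marginal of a signed density $f$. For $q\in\mathcal P$, let $E_\lambda g=(gq)_\lambda/q_\lambda$. This is an orthogonal projection in $L^2(q)$, whose inner product and norm we denote by $\langle\cdot,\cdot\rangle_q$ and $\|\cdot\|_q$. The functions $p/q$ and $q/q_\lambda$ have $C^\beta$ norm at most $C$.

Completion with the conditionals of $q$ produces the density
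$$M(q)=\sum_\lambda\pi_\lambda p_\lambda\frac q{q_\lambda}=q\sum_\lambda\pi_\lambda E_\lambda(p/q).\tag{3}$$
Since $\sum_\lambda\pi_\lambda=1$, we have $M(p)=p$ and $\|M(q)-p\|_2\le C\|q-p\|_2$. The empirical version on a block is
$$\widehat M(q)=\frac1n\sum_i\delta_{X^{(i)}_{\Lambda_i}}\otimes q\big(\cdot\mid X^{(i)}_{\Lambda_i}\big).$$

Let $\mathcal D_j$ be the partition of $\Omega$ into cubes of side $2^{-j}$. Let $V_j$ be the space of piecewise polynomials of degree at most $r$ on $\mathcal D_j$. The projections onto $V_j$ in $L^2(q)$ and $L^2(dx)$ are $\Pi_j^q$ and $\Pi_j$. For a signed measure $\nu$, define
$$\|\nu\|_{(j)}=\sup\Big\{|Q|^{-1}\Big|\int_QP\,d\nu\Big|:\ Q\in\mathcal D_j,\ \deg P\le r,\ \sup_Q|P|\le1\Big\}.$$
Equivalence of norms on polynomials gives $\sup_QP^2\le C|Q|^{-1}\int_QP^2$. Testing $gq$ against $\Pi_j^qg$ on each cube gives the first bound below. The second follows from the first and Taylor's theorem:
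$$\|\Pi_j^qg\|_\infty\le C\|gq\|_{(j)},\qquad \|g-\Pi_j^qg\|_\infty\le C2^{-j\beta}\|g\|_{C^\beta}.\tag{4}$$

### C.2 Two Uniform Estimates

Set $\rho=1-\kappa/2$.

**Lemma C.1 (Sup-norm contraction).** Let $q\in\mathcal P$, and let measurable functions $a_\lambda(x_\lambda)\ge0$ satisfy $\sum_{\lambda\in\mathcal I}a_\lambda\le\rho$. Put $T=\sum_{\lambda\in\mathcal I}a_\lambda(I-E_\lambda)$. Then $T$ is self-adjoint on $L^2(q)$, with $0\preceq T\preceq\rho I$. For all $j,k\ge0$,
$$\|(\Pi_j^qT)^kg\|_\infty\le C\Big(\frac{1+\rho}2\Big)^k\|g\|_\infty.$$

*Proof.* Multiplication by $a_\lambda$ commutes with $E_\lambda$, so $0\preceq a_\lambda(I-E_\lambda)\preceq a_\lambda I$. This proves the first claim.

For $S\subseteq[d]$, an $S$-slab is a set $U=\{x:x_S\in Q_S\}$, where $Q_S$ is the projection of some $Q\in\mathcal D_j$. Define
$$N_S(g)^2=\max_{S\text{-slabs }U}|U|^{-1}\int_Ug^2q.$$
Write $T=T_S-\sum_{\lambda\not\supseteq S}a_\lambda E_\lambda$, where
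$$T_S=\sum_{\lambda\supseteq S}a_\lambda(I-E_\lambda)+\sum_{\lambda\not\supseteq S}a_\lambda I.$$
Again $0\preceq T_S\preceq\rho I$. Both $T_S$ and $\Pi_j^q$ commute with multiplication by $\mathbf 1_U$. Their operator norms for $N_S$ are therefore at most $\rho$ and $1$, respectively.

Jensen's inequality gives $(E_\lambda g)^2q\le B^2(g^2q)_\lambda$. The average of $(g^2q)_\lambda$ over $U$ equals the average of $g^2q$ over the enclosing $(S\cap\lambda)$-slab. Hence
$$N_S(\Pi_j^qTg)\le\rho N_S(g)+B\sum_{\lambda\not\supseteq S}N_{S\cap\lambda}(g).$$
Let $\epsilon=(1-\rho)/(2^{d+1}B)$ and $N(g)=\max_S\epsilon^{|S|}N_S(g)$. Each $S\cap\lambda$ above is a proper subset of $S$, so $N(\Pi_j^qTg)\le\frac{1+\rho}2N(g)$. Finally, $N(g)\le\sqrt B\|g\|_\infty$ for all $g$, and $\|g\|_\infty\le CN_{[d]}(g)\le C'N(g)$ for $g\in V_j$. ∎

Write $\widehat M(q)-M(q)=Z+Z_q$. Here $Z$ is the centered contribution of complete records, which does not depend on $q$.

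**Lemma C.2 (Uniform deviations).** With probability at least $1-n^{-2}$, for every $j$ with $2^{jd}\le n/\log n$,
$$\|Z\|_{(j)}\le C\sqrt{\frac{2^{jd}\log n}n},\qquad \sup_{q\in\mathcal P}\|Z_q\|_{(j)}\le C\sqrt{\frac{2^{js}\log^3n}n}+Cb_n.$$

*Proof.* Let $\nu_\lambda$ be $n^{-1}\sum_i\mathbf 1\{\Lambda_i=\lambda\}\delta_{X^{(i)}_\lambda}$ minus its mean. There are $O(n)$ dyadic cubes $R\subseteq[0,1]^\lambda$ with $|R|\ge\log n/n$. Apply Bernstein's inequality on each cube to the rescaled monomials of degree at most $2r$. The summands are bounded and have variance at most $B|R|$. By a union bound, with probability at least $1-n^{-2}$, all these cubes satisfy
$$\Big|\int_RP\,d\nu_\lambda\Big|\le C\sqrt{\frac{|R|\log n}n}\,\sup_R|P|\quad(\deg P\le2r),\qquad |\nu_\lambda|(R)\le C|R|.\tag{5}$$
Taking $\lambda=[d]$ bounds $Z$.

Next, $Z_q=\sum_{\lambda\in\mathcal I}(q/q_\lambda)\,(\nu_\lambda\otimes dx_{-\lambda})$. Let $j_*$ be maximal with $2^{j_*s}\le n/\log n$. For $f=q/q_\lambda$, write
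$$f=\Pi_jf+\sum_{i=j+1}^{j_*}(\Pi_i-\Pi_{i-1})f+(f-\Pi_{j_*}f).$$
By (4), these terms have sup norms $O(1)$, $O(2^{-i\beta})$ and $O(b_n)$. Multiply a level-$i$ term by a test polynomial and integrate out $x_{-\lambda}$ on each cube of $\mathcal D_i$. The result is a polynomial of degree at most $2r$, to which the first bound in (5) applies. Use the second bound in (5) for the remainder. This gives
$$\|Z_q\|_{(j)}\le C\sqrt{\frac{\log n}n}\Big(2^{js/2}+\sum_{i\le j_*}2^{i(s/2-\beta)}\Big)+Cb_n.$$
The sum contributes $O(b_n)$ if $\beta<s/2$, and $O(\sqrt{\log^3n/n})$ otherwise. ∎

### C.3 The Pilot

Choose $j_0$ with $2^{-j_0\beta}\asymp\eta_n$. On the first block, let $q^0$ minimize $\|\widehat M(q)-q\|_{(j_0)}$ over $\mathcal P$.

On the event of Lemma C.2, $\sup_q\|\widehat M(q)-M(q)\|_{(j_0)}\le C\eta_n$, because $s<d$. Since $M(p)=p$, minimality gives $\|M(q^0)-q^0\|_{(j_0)}\le C\eta_n$.

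Take $q=q^0$, $e=p/q-1$, $a_\lambda=\pi_\lambda$ and $\Pi=\Pi_{j_0}^q$. By (3), $M(q)-q=q(I-T)e$. Therefore
$$(I-\Pi T)e=(e-\Pi e)+\Pi(I-T)e$$
has sup norm $O(\eta_n)$, by (4). Lemma C.1 bounds the Neumann series of $(I-\Pi T)^{-1}$ in sup norm. Thus, with probability at least $1-n^{-2}$,
$$\|q^0-p\|_\infty\le C_0\eta_n.\tag{6}$$

### C.4 The Linearized Correction

Define the seminorm $D(f)=\sum_{\lambda\in\mathcal I}\|f_\lambda\|_2$.

**Lemma C.3 (Correction).** Fix $q\in\mathcal P$ with $\|p/q-1\|_\infty\le\kappa/2$. From $q$ and a fresh block, one can construct a signed function $\widehat f$ with the following property. For every orthogonal projection $A$ of finite rank in $L^2(dx)$,
$$\mathbb E\|A(\widehat f-p)\|_2\le C\Big(\sqrt{\operatorname{rank}(A)/n}+b_n+\|q-p\|_\infty D(q-p)\Big).$$

*Proof.* **Construction.** Let $m=\lceil\beta\log n/\log(1/\rho)\rceil$. Take disjoint batches of sizes
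$$n_k=\big\lceil c_1n(\rho^{(m-k)/2}+1/m)\big\rceil,\qquad k=1,\dots,m.$$
They fit in the block if $c_1$ is small. Let $j_1$ be maximal with $2^{j_1s}\le c_2n/m$, where $c_2$ is fixed below. Put $V=V_{j_1}$ and $\Pi=\Pi_{j_1}^q$. Starting from $g_0=0$, define $g_k\in V$ by
$$\langle\psi,g_k\rangle_q=\frac1{n_k}\sum_{i\in\text{batch }k}\Big\{\mathbb E_q[\psi\mid O_i]+\operatorname{Cov}_q(\psi,g_{k-1}\mid O_i)\Big\}\qquad(\psi\in V).$$
The subscript $q$ on conditional moments means that the missing coordinates follow their conditional law under $q$. Set $\widehat f=qg_m$.

**Bias.** Put $w=p/q$, $F=M(q)/q$ and $a_\lambda=\pi_\lambda E_\lambda w$. Then $\sum_{\lambda\in\mathcal I}a_\lambda\le(1-\kappa)(1+\kappa/2)\le\rho$. Let $T$ be the corresponding operator of Lemma C.1. Records with pattern $\lambda$ have subdensity $\pi_\lambda p_\lambda=a_\lambda q_\lambda$, so
$$\mathbb E_O\mathbb E_q[\psi\mid O]=\langle\psi,F\rangle_q,\qquad \mathbb E_O\operatorname{Cov}_q(\psi,g\mid O)=\langle\psi,Tg\rangle_q.$$
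The batches are independent, so $\bar g_k=\mathbb Eg_k$ satisfies $\bar g_k=\Pi(F+T\bar g_{k-1})$. Since $F$ is bounded, Lemma C.1 gives $\sup_k\|\bar g_k\|_\infty\le C$, uniformly in $j_1$. Moreover,
$$\bar g_k-w=\Pi T(\bar g_{k-1}-w)+\Pi(F+Tw-w)+(\Pi w-w),$$
and (3) gives the exact identity
$$F+Tw-w=\sum_{\lambda\in\mathcal I}\pi_\lambda(E_\lambda w-1)(w-E_\lambda w).$$
Here $E_\lambda w-1=(p_\lambda-q_\lambda)/q_\lambda$ and $|w-E_\lambda w|\le2B\|q-p\|_\infty$. Iterating the $L^2(q)$ contraction and using (4) yields
$$\|\mathbb E\widehat f-p\|_2\le C\big(\rho^m+2^{-j_1\beta}+\|q-p\|_\infty D(q-p)\big).\tag{7}$$
The first two terms are $O(b_n)$.

**Variance.** Let $\sigma_k^2$ be the supremum of $\operatorname{Var}\langle\psi,g_k\rangle_q$ over $\psi\in V$ with $\|\psi\|_q\le1$. Fix such a $\psi$. Given $g_{k-1}$, the mean of $\langle\psi,g_k\rangle_q$ is a constant plus $\langle\Pi T\psi,g_{k-1}\rangle_q$. The variance of this mean is at most $\rho^2\sigma_{k-1}^2$.

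For an incomplete record $O$ and $g\in V$, sum the inequality $\sup_Qg^2\le C|Q|^{-1}\int_Qg^2$ over the cubes compatible with $O$. This gives
$$\mathbb E_q[g^2\mid O]\le C2^{j_1s}\|g\|_q^2.$$
Thus the linear functional $g\mapsto\operatorname{Cov}_q(\psi,g\mid O)$ on $V$ has squared norm at most $C2^{j_1s}\mathbb E_q[\psi^2\mid O]$. For a complete record, it vanishes.

Split $g_{k-1}$ into its bounded mean and its centered part. For fixed $O$, we obtain
$$\mathbb E_{g_{k-1}}\big(\mathbb E_q[\psi\mid O]+\operatorname{Cov}_q(\psi,g_{k-1}\mid O)\big)^2\le C(1+2^{j_1s}\sigma_{k-1}^2)\,\mathbb E_q[\psi^2\mid O].$$
Also, $\mathbb E_O\mathbb E_q[\psi^2\mid O]=\langle\psi^2,F\rangle_q\le C$. The law of total variance now gives
$$\sigma_k^2\le\Big(\rho^2+\frac{C2^{j_1s}}{n_k}\Big)\sigma_{k-1}^2+\frac C{n_k},$$
with $C$ independent of $c_2$. Since $2^{j_1s}/n_k\le c_2/c_1$, we can fix $c_2$ so that the bracket is at most $\rho$. Then
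$$\sigma_m^2\le C\sum_{k=1}^m\frac{\rho^{m-k}}{n_k}\le\frac{C'}n.$$
For any $\psi\in L^2$, we have $\int\psi\widehat f=\langle\Pi\psi,g_m\rangle_q$. Hence $\operatorname{Var}\int\psi\widehat f\le C\|\psi\|_2^2/n$. Sum over an orthonormal basis of the range of $A$ and add (7). ∎

### C.5 Refining the Marginals

From now on, condition on a first block for which (6) holds. Choose $j_2$ with $2^{-j_2\beta}\asymp\zeta_n$. For $l=0,\dots,d$, construct $\widehat f^l$ from $q^l$ and a fresh block as in Lemma C.3. For $l<d$, define
$$q^{l+1}\in\arg\min\big\{D(q-\Pi_{j_2}\widehat f^l):\ q\in\mathcal P,\ \|q-q^0\|_\infty\le C_0\eta_n\big\}.$$
Every $q^l$ is within $2C_0\eta_n$ of $p$ in sup norm, so the lemma applies for large $n$. Since $p$ is feasible, $D(q^{l+1}-p)\le2D(\Pi_{j_2}\widehat f^l-p)$.

The map $f\mapsto(\Pi_{j_2}f)_\lambda$ is the orthogonal projection onto the functions in $V_{j_2}$ that depend only on $x_\lambda$. For $\lambda\in\mathcal I$, its rank is $O(2^{j_2s})$. Lemma C.3, (4) and $b_n\le C\zeta_n$ give
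$$\mathbb ED(q^{l+1}-p)\le C\big(\zeta_n+\eta_n\,\mathbb ED(q^l-p)\big).$$
Hence $\mathbb ED(q^d-p)\le C(\zeta_n+\eta_n^{d+1})\le C'\zeta_n$.

We next check that $\eta_n\zeta_n\le C\delta_n$. If $\beta(2\beta+d)>2\beta+s$, then
$$\frac\beta{2\beta+d}+\frac\beta{2\beta+s}>\frac{\beta+1}{2\beta+d},$$
which suffices. Otherwise, $s\ge2$ gives
$$\frac\beta s-\frac\beta{2\beta+s}=\frac{2\beta^2}{s(2\beta+s)}\le\frac\beta{2\beta+d},$$
so $\eta_n\zeta_n\le b_n$. Therefore $\widehat f=\widehat f^d$ satisfies, for every finite-rank orthogonal projection $A$,
$$\mathbb E\|A(\widehat f-p)\|_2\le C\big(\sqrt{\operatorname{rank}(A)/n}+\delta_n\big).\tag{8}$$

### C.6 Proof of Theorem 5.1(a)

Choose $J$ with $2^J\asymp n^{1/(2\beta+d)}$. Define
$$A_j\nu=\sum_{Q\in\mathcal D_j}\frac{\nu(Q)}{|Q|}\mathbf 1_Q,\qquad \|\nu\|_*=\sum_{j=0}^J2^{-j}\|A_j\nu\|_2.$$
Compute $\widehat M$ on the last block, and let $\widehat q$ minimize over $\mathcal P$ the criterion
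$$\Gamma(q)=\|q-\widehat f\|_*+\|\widehat M(q)-\widehat f\|_*+2^{-J}\|q-\Pi_J\widehat f\|_2.$$
Its population counterpart is
$$\Gamma_0(q)=\|q-p\|_*+\|M(q)-p\|_*+2^{-J}\|q-p\|_2.$$
We have $\Gamma_0(p)=0$ and $\sup_q|\Gamma(q)-\Gamma_0(q)|\le\Xi$, where
$$\Xi=2\|\widehat f-p\|_*+2^{-J}\|\Pi_J\widehat f-p\|_2+\|Z\|_*+\sup_q\|Z_q\|_*.$$
Thus $\Gamma_0(\widehat q)\le2\Xi$. Since $d\ge3$,
$$\sum_{j\le J}2^{-j}\sqrt{2^{jd}/n}\asymp2^{-J(\beta+1)}\asymp n^{-(\beta+1)/(2\beta+d)}.$$
By (8), (4) and $\mathbb E\|A_jZ\|_2^2\le2^{jd}/n$, the first three terms of $\Xi$ have expectation $O(\delta_n)$.

For the fourth term, use $\|A_jZ_q\|_2\le\|Z_q\|_{(j)}$. On the event of Lemma C.2, this term is at most
$$C(J+1)2^{J(s/2-1)}\sqrt{\log^3n/n}+Cb_n\le C'\delta_n,$$
because $2\le s\le d-1$. Off that event it is $O(\sqrt n)$. Hence $\mathbb E\,\Gamma_0(\widehat q)\le C\delta_n$.

It remains to pass to $W_2$. Let $\mu$ be a square-integrable density on $\Omega$, and put $f=\mu-p$. Since $\int f=0$,
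$$\int\varphi f=\sum_{j=1}^J\int(A_j\varphi-A_{j-1}\varphi)\,A_jf+\int(\varphi-A_J\varphi)f.$$
The Poincaré inequality on cubes gives $\|\varphi-A_j\varphi\|_2\le C2^{-j}\|\nabla\varphi\|_2$. Lemma A.1 and $p\ge1/B$ then imply
$$W_2(\mu,p)\le C\big(\|\mu-p\|_*+2^{-J}\|\mu-p\|_2\big).$$
Apply this to $\widehat q$ and to $p_\phi=M(\widehat q)$, using $\|M(\widehat q)-p\|_2\le C\|\widehat q-p\|_2$. Both distances are at most $C\Gamma_0(\widehat q)$. Failure of (6) adds at most $2\sqrt d\,n^{-2}$ to the risk. ∎

### C.7 Proof of Corollary 5.2

For $\mu$ supported on $\Omega$, we have $u_\mu(x,t)=(\mathbb E[X_1\mid X_t=x]-x)/(1-t)$. The posterior mean is bounded and has Jacobian $t(1-t)^{-2}\operatorname{Cov}(X_1\mid X_t=x)$. Lemma A.2 therefore applies to $v=u_\mu$, with zero excess risk, on every interval $[0,t_1]$ with $t_1<1$. So $p_t^v=\operatorname{Law}(X_t)\to\mu$ in $W_2$, and (i) follows from Theorem 5.1(a).

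For (ii), $\mathcal E_{\widehat q}(v)\le\mathcal A_\Theta(\widehat q)+\varepsilon_{\rm opt}$ and $\widehat q\in\mathcal P$. Apply Lemma A.2 with $\mu=\widehat q$, then the triangle inequality and Theorem 5.1(a). ∎

## D Proofs of the Lower Bounds in Section 5

Clipping coordinates to $[0,1]$ increases none of the losses. We may therefore assume that all estimated laws and completions are supported in the cube.

### D.1 The Complete-Data Term

This is the usual Assouad construction. Let $\psi\ne0$ be smooth, compactly supported in $(0,1)^d$, and of integral zero. Let $\psi_Q$ be its copy, with the same amplitude, on each cube $Q$ of a grid of side $\ell\asymp n^{-1/(2\beta+d)}$. Put
$$p_\omega=1+c_0\ell^\beta\sum_Q\omega_Q\psi_Q,\qquad\omega_Q\in\{\pm1\}.$$
For small $c_0$, these densities lie in $\mathcal P$. Neighboring $n$-sample laws have Kullback–Leibler divergence at most $Cc_0^2n\ell^{2\beta+d}\le1/2$, and hence total variation at most $1/2$.

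Every function $\ell\sum_Q\pm\psi_Q$ is $C$-Lipschitz, so
$$W_1(\widehat\mu,p_\omega)\ge c\ell\sum_Q\Big|\int\psi_Q\,d\widehat\mu-c_0\omega_Q\ell^{\beta+d}\|\psi\|_2^2\Big|.$$
Lemma A.3, applied to the signs of $\int\psi_Q\,d\widehat\mu$, gives risk at least $c\ell^{\beta+1}$.

The same bound holds under $\pi_{[d]}=\kappa$ and $\pi_\emptyset=1-\kappa$, since deleting records cannot increase total variation. Under this mechanism, $p_\phi=\kappa p^\star+(1-\kappa)\widehat\mu$, where $\widehat\mu$ is the learned completion law for an empty record. Thus $W_1(p_\phi,p^\star)=(1-\kappa)W_1(\widehat\mu,p^\star)$. This proves the first term of both bounds in (b).

### D.2 The Cost of an Unknown Rough Mechanism

Write $z=(x^1,\dots,x^s)$ and $\chi(x)=2x^{s+1}-1$. We use only the patterns $[d]$ and $[s]$, and densities
$$p(x)=1+b(z)\chi(x),\qquad \vartheta:=\int\chi p=\tfrac13\int b.\tag{9}$$
We first bound the error of estimating $\vartheta$ from $2n$ records.

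Let $m=\lceil\sqrt{\log n}\rceil$ and $u_i=\kappa+(1-\kappa)i/m$ for $0\le i\le m$. Let $l_i$ be the value at zero of the $i$th Lagrange basis polynomial for these nodes. Then $\sum_il_iP(u_i)=P(0)$ whenever $\deg P\le m$, and
$$\Sigma:=\sum_i|l_i|\le\Big(\frac m{1-\kappa}\Big)^m\sum_i\frac1{i!\,(m-i)!}\le\Big(\frac{2e}{1-\kappa}\Big)^m.$$
Define two priors, indexed by $\pm$, under which $(U,\omega)=(u_i,\pm\operatorname{sign}l_i)$ with probability $|l_i|/\Sigma$. They give $U$ the same law, and
$$\mathbb E_\pm[\omega P(U)]=\pm P(0)/\Sigma\qquad(\deg P\le m).\tag{10}$$

Partition $[0,1]^s$ into $k=\ell^{-s}$ cubes $R$, where $1/\ell=\lceil(2n)^{(1+1/m)/s}\rceil$. Draw the pairs $(U_R,\omega_R)$ independently from the chosen prior. Let $\varphi_R$ be the copy on $R$ of a fixed nonzero smooth bump $\varphi\ge0$ with compact support in $(0,1)^s$. For $z\in R$, set
$$b(z)=c_0\ell^\beta\omega_R\varphi_R(z),\qquad \pi_{[d]}=U_R,\qquad \pi_{[s]}=1-U_R.$$
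Assumption 3.2 holds when $c_0$ is small.

The observed $z$ values are uniform under every parameter. Given these values, the likelihood factors over cubes. A cube containing $N\le m$ records, of which $N_1$ are complete, contributes
$$U_R^{N_1}(1-U_R)^{N-N_1}\prod_{i\text{ complete}}\big(1+c_0\ell^\beta\omega_R\varphi_R(z_i)\chi(x_i)\big).$$
Since $\omega_R^2=1$, this equals $P_0(U_R)+\omega_RP_1(U_R)$ for polynomials of degree at most $m$. We have $P_1(0)=0$, because either $N_1\ge1$ or $P_1$ vanishes identically. By (10), the contribution has the same mean under both priors.

The two mixture laws thus agree unless some cube contains more than $m$ records. Their total variation distance is at most
$$\binom{2n}{m+1}k^{-m}\le\frac1{(m+1)!}\longrightarrow0.$$

On the other hand, $\vartheta=c'\ell^\beta\bar\omega$, where $c'>0$ is a constant and $\bar\omega=k^{-1}\sum_R\omega_R$. By (10) and Chebyshev's inequality, $\pm\bar\omega\ge1/(2\Sigma)$ with probability at least $1-4\Sigma^2/k\to1$ under the corresponding prior. The sign of any estimator of $\vartheta$ misidentifies one of the priors with probability at least $1/2-o(1)$. Hence
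$$\inf_{\widehat\vartheta}\sup\mathbb E|\widehat\vartheta-\vartheta|\ge\frac{c\ell^\beta}\Sigma\ge c\,n^{-\beta/s}e^{-C\sqrt{\log n}}.\tag{11}$$

Since $\chi$ is $2$-Lipschitz, applying (11) to $\widehat\vartheta=\int\chi\,d\widehat\mu$ gives the second term of (b) for $\widehat\mu$.

For a completion procedure, learn the model from $n$ records, complete the other $n$, and average $\chi$ over them. This estimates $\vartheta$ with expected error at most $2\,\mathbb EW_1(p_\phi,p^\star)+n^{-1/2}$. If $\beta<s/2$, the last term is negligible compared with (11). If $\beta\ge s/2$, the bound of Appendix D.1 already dominates the second term of $\underline\delta_n$. This proves Theorem 5.1(b). ∎

### D.3 Conditional Completion Error

Use (9) with $\pi_{[d]}=\kappa$ and $\pi_{[s]}=1-\kappa$. Let $\widehat b(z)$ be three times the mean of $\chi$ under the learned completion of the record $([s],z)$. Since $\chi$ is $2$-Lipschitz,
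$$\varepsilon_\phi\ge\tfrac16(1-\kappa)\|\widehat b-b\|_1.$$
Take $b=c_0\ell^\beta\sum_R\omega_R\varphi_R$, now on a grid of side $\ell\asymp n^{-1/(2\beta+s)}$. For small $c_0$, neighboring sample laws have divergence at most $Cc_0^2n\ell^{2\beta+s}\le1/2$. Estimate $\omega_R$ by the sign of $\int_R\widehat b$. Each wrong sign contributes at least $c\ell^{\beta+s}$ to $\|\widehat b-b\|_1$. Lemma A.3 gives $\sup\mathbb E\,\varepsilon_\phi\ge c\ell^\beta$, which is Theorem 5.1(c). ∎
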